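# A short proof of posterior consistency for inverse medium scattering with randomly truncated sieve priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Furuya, Kow and Wang on the Bayesian recovery of a refractive index in three dimensions from $N$ noisy samples of the scattering amplitude. The prior is a randomly truncated Gaussian wavelet series composed with a bounded link function, and the true index has Sobolev regularity $t>3/2$. The theorem gives a logarithmic contraction rate among indices whose $H^t$ norm is at most a small power of $\log N$. Our proof rests on the fact that the amplitude is the restriction of an entire function, with bounds uniform in the medium. It uses no statistical tests, entropy bounds, near-field data or spherical harmonics.

## 1. Introduction

Fix $k>0$, $M_0>1$ and a bounded smooth domain $D\subset\{|x|<R\}\subset\mathbb R^3$. Let $\mathcal N$ be the set of measurable functions $n:\mathbb R^3\to[0,M_0]$ equal to $1$ outside $D$. For $n\in\mathcal N$ and $\theta\in\mathbb S^2$, the total field $u_n=e^{ik\theta\cdot x}+u_n^{\rm sca}$ solves
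$$\Delta u_n+k^2nu_n=0\quad\text{in }\mathbb R^3,$$
where $u_n^{\rm sca}$ obeys the Sommerfeld radiation condition. The scattering amplitude $G(n)$ is defined by
$$u_n^{\rm sca}(r\theta',\theta)=\frac{e^{ikr}}{r}\,G(n)(\theta',\theta)+o(r^{-1}),\qquad r\to\infty .$$
Let $\mu$ be the uniform probability measure on $\mathbb S^2\times\mathbb S^2$, and identify $\mathbb C$ with $\mathbb R^2$. An unknown index $n_0$ is to be inferred from the data $\mathcal D_N=(Y_i,X_i)_{i\le N}$, where
$$Y_i=G(n_0)(X_i)+\sigma W_i,\qquad X_i\sim\mu,\quad W_i\sim N(0,I_2). \tag{1.1}$$
Here $\sigma>0$ is fixed and all the $X_i,W_i$ are independent.

Furuya, Kow and Wang studied this model with Gaussian priors in [FKW24] and with randomly truncated priors in [FKW]. The purpose of this note is to simplify the proof of their main result, [FKW, Theorem 3.1]. That proof has two ingredients. One is the nearly optimal contraction rate for $G(n)$ of Giordano and Nickl [GN20, Theorem 19], which is obtained from tests and entropy estimates. The other is a refinement of the stability estimate of Hähner and Hohage [HH01]. It passes from far-field to near-field data, and then to the medium by means of periodic complex geometrical optics (CGO) solutions.

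Other logarithmic stability estimates are due to Stefanov [Ste90], Ramm [Ram92], and Isaev and Novikov [IN13]. For point-source data and potentials in a fixed Sobolev ball, Wang and Liao [WL] recently obtained the optimal exponent. Ramm's argument is the closest to ours. He also continues the amplitude to complex directions, but he uses spherical harmonics and needs a quantitative approximation of CGO solutions by physical fields.

We keep the division into a regression result and a stability estimate, as in [Vol13, GN20, FKW], and prove both directly.

* **Regression.** The final rate is logarithmic, so *any* polynomial rate for $G(n)$ suffices. Taylor expansion of the amplitude shows that the log-likelihood ratio stays within $O_P(\sqrt N)$ of its mean, uniformly on $\mathcal N$. Bayes' formula then gives such a rate, with an exceptional mass much smaller than required.
* **Stability.** We cut off Weyl's plane wave expansion of the Green function. This one step constructs CGO solutions and shows that they are *exactly* the total fields of explicit superpositions of complex plane waves. The three lines theorem carries the smallness of the data to those waves.

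Several ideas here are classical. The use of a uniform law of large numbers in Bayes' formula goes back at least to Berk [Ber66]. CGO solutions are due to Faddeev [Fad65] and to Sylvester and Uhlmann [SU87], and the final splitting of frequencies follows Alessandrini [Ale88]. Comparing Faddeev's Green function with the outgoing one is a known device in uniqueness proofs at fixed energy [Nov94, ER95]. Our contribution is the short quantitative argument assembled from these ideas.

Section 2 fixes the model, Section 3 states the results, and Section 4 proves them. The two deterministic statements needed there are proved in Appendix A. No result of [FKW], [GN20] or [HH01] is used.

## 2. The statistical model

We write $\lesssim$ for an inequality up to a constant. Constants may depend on the fixed parameters of the model, the prior and the truth, but not on $N$ or on the variable index $n\in\mathcal N$. Put
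$$d(n_1,n_2)=\|G(n_1)-G(n_2)\|_{L^2(\mu)}.$$

**Definition 2.1.** A *link function* is a smooth map $\Phi:\mathbb R\to(0,M_0)$ with $\Phi(0)=1$ and $\Phi'>0$, whose derivatives of every positive order are bounded.

The link functions of [FKW] also satisfy
$$\Phi'(z)\gtrsim(1+|z|)^{-a}\quad\text{for some }a>1. \tag{2.1}$$
We need this only in Theorem 3.2.

Fix $t>3/2$. We use two standard facts on Sobolev spaces. For functions supported in a fixed compact subset of $D$, the norms of $H^t(D)$ and $H^t(\mathbb R^3)$ are equivalent. For real $f\in H^t(\mathbb R^3)\subset L^\infty$, one has [RS96, Section 5.3]
$$\|\Phi\circ f-1\|_{H^t}\lesssim(1+\|f\|_{L^\infty})^{t+1}\|f\|_{H^t}. \tag{2.2}$$

A prior $\Pi$ on functions $F$ supported in $D$ induces a prior $\tilde\Pi$ on $n=\Phi\circ F\in\mathcal N$. The posterior law of $n$ is
$$\tilde\Pi(E\mid\mathcal D_N)=\frac{\int_Ee^{\ell^{(N)}(n)}\,d\tilde\Pi(n)}{\int e^{\ell^{(N)}(n)}\,d\tilde\Pi(n)},\qquad 
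\ell^{(N)}(n)=-\frac1{2\sigma^2}\sum_{i=1}^N|Y_i-G(n)(X_i)|^2. \tag{2.3}$$
The law of the data (1.1) is denoted by $P=P^N_{n_0}$.

## 3. Main results

Let $\{\Psi_{\ell r}\}$, $\ell\ge-1$, be an orthonormal basis of $L^2(\mathbb R^3)$ of compactly supported Daubechies wavelets. The orthogonal projection $P_j$ onto the levels $\ell\le j$ satisfies Jackson's inequality [Coh03, Section 3.3]
$$\|f-P_jf\|_{L^2}\lesssim2^{-j}\|f\|_{H^1}. \tag{3.1}$$
Fix a compact set $\mathcal K\subset D$ and a cut-off $\chi\in C_c^\infty(D)$ equal to $1$ on $\mathcal K$. Let $\mathcal R_\ell$ index the wavelets of level $\ell$ whose supports meet $\mathcal K$, so that $\#\mathcal R_\ell\lesssim2^{3\ell}$. The prior $\Pi$ is the law of
$$F=\chi\sum_{-1\le\ell\le J}\ \sum_{r\in\mathcal R_\ell}2^{-\ell t}F_{\ell r}\Psi_{\ell r},\qquad F_{\ell r}\overset{\rm iid}\sim N(0,1). \tag{3.2}$$
The random integer $J$ is independent of the $F_{\ell r}$ and satisfies
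$$\Pr(J=j)\gtrsim\exp(-2^{3j}\log2^{3j})\quad\text{for all large }j. \tag{3.3}$$
This includes the prior of [GN20, FKW], where the upper tail of $J$ is prescribed as well.

**Theorem 3.1.** *Let $s\ge t>3/2$, let $\Phi$ be a link function, and let $\Pi$ be given by (3.2)–(3.3). Suppose that the data follow (1.1) with $n_0=\Phi\circ F_0$, where $F_0\in H^s(\mathbb R^3)$ is supported in $\mathcal K$. There is $C>0$ such that, for all large $N$, with $P$-probability at least $1-CN^{-1/4}$,*
$$\tilde\Pi\Big(n:\ \|n-n_0\|_{L^2(D)}>C\big(1+\|1-n\|_{H^t(D)}\big)(\log N)^{-\frac t{t+3}}\ \Big|\ \mathcal D_N\Big)\le e^{-N^{3/4}}. \tag{3.4}$$
*In particular, let $\xi_N=N^{-s/(2s+3)}\log N$ and $\alpha=\frac t{t+3}-\epsilon$, where $0<\epsilon<\frac t{t+3}$. Then for all $K,L,c>0$,*
$$\tilde\Pi\left(n:\ \begin{aligned}&\|n-n_0\|_{L^2(D)}>|\log(L\xi_N)|^{-\alpha/2},\\&\|1-n\|_{H^t(D)}\le c\,|\log(L\xi_N)|^{\alpha/10}\end{aligned}\ \middle|\ \mathcal D_N\right)=O_P\big(e^{-KN\xi_N^2}\big). \tag{3.5}$$

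The statement of [FKW, Theorem 3.1] is that for each $K$ the bound (3.5) holds for some $L$ and $c$. Estimate (3.4) also yields their result on the truncated posterior mean, [FKW, Theorem 3.2].

**Theorem 3.2.** *In the setting of Theorem 3.1, assume (2.1) with $1<a<5t$. For any $L,c>0$, put*
$$A_N=\big\{F:\|F\|_{H^t(D)}\le c\,|\log(L\xi_N)|^{\frac{\alpha}{10t}}\big\},\qquad \overline F_N=E^\Pi[F\mathbf 1_{A_N}\mid\mathcal D_N],\qquad Z_N=\Pi(A_N\mid\mathcal D_N).$$
*Then*
$$P\Big(\|\overline F_N-Z_NF_0\|_{L^2(D)}>|\log(L\xi_N)|^{-\frac\alpha2(1-\frac a{5t})}\Big)\to0 .$$

As in [FKW], these theorems do not bound the posterior mass of indices with large $H^t$ norm. We make no claim that the exponents are optimal.

## 4. Proof of theorems

We begin with a crude lower bound for the prior mass near the truth.

**Lemma 4.1.** *Under the hypotheses of Theorem 3.1, $\tilde\Pi(d(n,n_0)\le\rho)\ge\exp(-C\rho^{-(2t+3)})$ for all small $\rho>0$.*

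*Proof.* Let $j$ be large and put $f_{\ell r}=2^{\ell t}\langle F_0,\Psi_{\ell r}\rangle$. These numbers vanish for $r\notin\mathcal R_\ell$, and $|f_{\ell r}|\lesssim2^{jt}$ for $\ell\le j$. Consider the event
$$J=j,\qquad|F_{\ell r}-f_{\ell r}|\le2^{-3j}\quad\text{for all }\ell\le j,\ r\in\mathcal R_\ell .$$
It imposes $O(2^{3j})$ independent Gaussian conditions, each of probability at least $\exp(-C2^{2jt})$. By (3.3), it has probability at least $\exp(-C2^{(2t+3)j})$.

On this event, $F_0=\chi F_0$ and (3.1) give
$$\|F-F_0\|_{L^2}\lesssim2^{3j/2}2^{-3j}+2^{-j}\lesssim 2^{-j}.$$
Both $\Phi$ and $G$ are Lipschitz, the latter by Lemma A.1. Hence $d(n,n_0)\le C2^{-j}$. Take the least $j$ for which this is at most $\rho$. ∎

**Proposition 4.2.** *Under the hypotheses of Theorem 3.1, let $\rho_N=N^{-1/(4t+6)}$. For large $N$, with $P$-probability at least $1-CN^{-1/4}$,*
$$\tilde\Pi\big(d(n,n_0)>2\rho_N\mid\mathcal D_N\big)\le e^{-N^{3/4}}.$$

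*Proof.* Write $h_n=G(n)-G(n_0)$ and regard $\mathbb S^2\times\mathbb S^2$ as a subset of $[-1,1]^6$. By Lemma A.1, $h_n$ extends to an entire function on $\mathbb C^6$ that is bounded on the polydisc of radius $2$, uniformly in $n\in\mathcal N$. Cauchy's inequalities give
$$h_n(X)=\sum_{\beta\in\mathbb N_0^6}c_\beta(n)X^\beta,\qquad|c_\beta(n)|\le b_\beta:=C2^{-|\beta|}.$$
Insert this series in the identity
$$\ell^{(N)}(n)-\ell^{(N)}(n_0)=\frac1\sigma\operatorname{Re}\sum_i\overline{W_i}\,h_n(X_i)-\frac1{2\sigma^2}\sum_i|h_n(X_i)|^2 .$$
Since $E|h_n(X_i)|^2=d(n,n_0)^2$, we obtain
$$\Big|\ell^{(N)}(n)-\ell^{(N)}(n_0)+\frac{N}{2\sigma^2}d(n,n_0)^2\Big|\le U_N\qquad\text{for all }n\in\mathcal N, \tag{4.1}$$
where
$$U_N=\frac1\sigma\sum_\beta b_\beta\Big|\sum_iW_iX_i^\beta\Big|+\frac1{2\sigma^2}\sum_{\beta,\beta'}b_\beta b_{\beta'}\Big|\sum_i\big(X_i^{\beta+\beta'}-EX_i^{\beta+\beta'}\big)\Big| .$$
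Each sum over $i$ has independent centred terms with second moments at most $2$, and $\sum b_\beta<\infty$. Thus $EU_N\lesssim\sqrt N$. By Markov's inequality, $U_N\le N^{3/4}$ with probability at least $1-CN^{-1/4}$.

Apply (4.1) in the numerator and the denominator of (2.3), and restrict the denominator to $\{d(n,n_0)\le\rho_N\}$. This set has prior mass at least $e^{-C\sqrt N}$ by Lemma 4.1. Therefore
$$\tilde\Pi\big(d(n,n_0)>2\rho_N\mid\mathcal D_N\big)\le\exp\Big(2U_N+C\sqrt N-\frac{3N\rho_N^2}{2\sigma^2}\Big).$$
Since $t>3/2$, we have $N\rho_N^2\ge N^{5/6}$, and the claim follows. ∎

*Proof of Theorem 3.1.* The function $n-n_0$ is supported in $\operatorname{supp}\chi$, and $1-n_0\in H^t$ by (2.2). So
$$\|n-n_0\|_{H^t(\mathbb R^3)}\lesssim1+\|1-n\|_{H^t(D)}.$$
Apply Theorem A.4 with $\delta=2\rho_N$. If $C$ and $N$ are large, it shows that the set in (3.4) is contained in $\{d(n,n_0)>2\rho_N\}$. Proposition 4.2 now gives (3.4).

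Next, $|\log(L\xi_N)|$ is comparable to $\log N$, and $\frac\alpha{10}-\frac t{t+3}<-\frac\alpha2$. Hence, for large $N$, the set in (3.5) is contained in the set in (3.4). Finally, $s>3/2$ gives
$$KN\xi_N^2=KN^{3/(2s+3)}(\log N)^2=o(N^{3/4}),$$
which proves (3.5). ∎

*Proof of Theorem 3.2.* Put $\Lambda=|\log(L\xi_N)|$ and $m=\Lambda^{\alpha/(10t)}$. For $F\in A_N$ and large $N$, Sobolev embedding gives $\|F\|_{L^\infty}+\|F_0\|_{L^\infty}\lesssim m$. By (2.1) and (2.2),
$$|F-F_0|\lesssim m^a|n-n_0|,\qquad\|1-n\|_{H^t}\lesssim m^{t+2}\le\Lambda^{3\alpha/10}.$$
Split $A_N$ according to whether $n$ lies in the set in (3.4). With probability tending to one,
$$\|\overline F_N-Z_NF_0\|_{L^2}\le E^\Pi\big[\|F-F_0\|_{L^2}\mathbf 1_{A_N}\mid\mathcal D_N\big]\lesssim m^a\Lambda^{\frac{3\alpha}{10}-\alpha}+me^{-N^{3/4}}.$$
The right side is $o(m^a\Lambda^{-\alpha/2})$, and $m^a\Lambda^{-\alpha/2}$ is the stated threshold. ∎

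## Appendix A. Inverse scattering problem

### A.1. Forward problem

For $\zeta\in\mathbb C^3$ put $e_\zeta(x)=e^{i\zeta\cdot x}$, where the dot product is bilinear. Let
$$\Xi(x)=\frac{e^{ik|x|}}{4\pi|x|},\qquad Vf(x)=\int_D\Xi(x-y)f(y)\,dy .$$
The operator $V$ is compact on $L^2(D)$ and has a symmetric kernel. For $n\in\mathcal N$ write $q=k^2(n-1)$.

We take from [Kir11, Chapter 6] the textbook solvability of the direct problem, which is needed to define $G$. For each $n\in\mathcal N$, the Lippmann–Schwinger operator $u\mapsto u-V(qu)$ has a bounded inverse $S_n$ on $L^2(D)$, and
$$4\pi G(n)(\theta',\theta)=\int_Dq\,(S_ne_{k\theta})\,e_{-k\theta'}\,dx. \tag{A.1}$$
Thus $S_n$ maps incident fields to total fields. Given $n_1,n_2\in\mathcal N$, define
$$B(v_1,v_2)=\int_D(q_1-q_2)(S_{n_1}v_1)(S_{n_2}v_2)\,dx,\qquad\mathcal A(\zeta,\zeta')=B(e_\zeta,e_{\zeta'}).$$
The next lemma is of a familiar type; compare [Ram92, Lemmas 9 and 17].

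**Lemma A.1.** *The function $\mathcal A$ is entire on $\mathbb C^6$. Uniformly in $n_1,n_2\in\mathcal N$,*
$$|\mathcal A(\zeta,\zeta')|\lesssim\|n_1-n_2\|_{L^2(D)}\,e^{R(|\zeta|+|\zeta'|)}\lesssim e^{R(|\zeta|+|\zeta'|)}. \tag{A.2}$$
*Moreover,*
$$4\pi\big(G(n_1)-G(n_2)\big)(\theta',\theta)=\mathcal A(k\theta,-k\theta'). \tag{A.3}$$

*Proof.* We first show that $\sup_{n\in\mathcal N}\|S_n\|<\infty$. Otherwise there are indices $n_j\in\mathcal N$ and unit vectors $u_j$ with $u_j-V(q_ju_j)\to0$. Since $V$ is compact, along a subsequence $u_j\to u$ in $L^2(D)$, and $n_j\to n\in\mathcal N$ weak-$*$ in $L^\infty$. Then $q_ju_j\to qu$ weakly. So $u=V(qu)$ with $\|u\|_{L^2}=1$, contradicting the existence of $S_n$.

Since $\Xi\in L^2_{\rm loc}$, the operator $V$ maps $L^2(D)$ boundedly into $L^\infty(D)$. From $S_ne_\zeta=e_\zeta+V(qS_ne_\zeta)$ we get $\|S_ne_\zeta\|_{L^\infty(D)}\lesssim e^{R|\zeta|}$, and (A.2) follows. The function $\mathcal A$ is entire because $B$ is a bounded bilinear form and $\zeta\mapsto e_\zeta\in L^2(D)$ is entire.

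Finally, let $u_j=S_{n_j}v_j$, so that $v_j=u_j-V(q_ju_j)$. The symmetry of $V$ gives
$$\int_Dq_1u_1v_2-\int_Dq_2u_2v_1=B(v_1,v_2).$$
The case $n_1=n_2$ shows that the second integral equals $\int_Dq_2(S_{n_2}v_1)v_2$. Taking $v_1=e_{k\theta}$ and $v_2=e_{-k\theta'}$, we obtain (A.3) from (A.1). ∎

### A.2. Inverse problem

Let $\Sigma=\{\zeta\in\mathbb C^3:\zeta\cdot\zeta=k^2\}$. Smallness of the data spreads from the real sphere to $\Sigma$.

**Lemma A.2.** *Fix $\gamma>1$ and put $\kappa=\frac13(1-\frac1\gamma)$. For $n_1,n_2\in\mathcal N$ and $\zeta,\zeta'\in\Sigma$,*
$$|\mathcal A(\zeta,\zeta')|\lesssim d(n_1,n_2)^\kappa\exp\big(C|\zeta|^\gamma+C|\zeta'|^\gamma\big).$$

*Proof.* By Lemma A.1 and Cauchy's inequalities, $h=G(n_1)-G(n_2)$ is uniformly bounded and Lipschitz on the four-dimensional manifold $\mathbb S^2\times\mathbb S^2$. So $|h|\ge\frac12\|h\|_\infty$ on a set of measure $\gtrsim\|h\|_\infty^4$. It follows that $\|h\|_\infty\lesssim d(n_1,n_2)^{1/3}$.

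For $\zeta\in\Sigma$ we have $\operatorname{Re}\zeta\perp\operatorname{Im}\zeta$ and $|\operatorname{Re}\zeta|^2-|\operatorname{Im}\zeta|^2=k^2$. Thus $\zeta=k(\mathbf a\cosh y+i\mathbf b\sinh y)$, with $y\ge0$ and $\mathbf a,\mathbf b\in\mathbb R^3$ orthonormal. Consider the complexified great circle
$$\zeta(z)=k(\mathbf a\cos yz+\mathbf b\sin yz).$$
It lies in $k\mathbb S^2$ for real $z$, and $\zeta(i)=\zeta$. On the strip $0\le\operatorname{Im}z\le\gamma$ it satisfies $|\zeta(z)|\le ke^{\gamma y}\lesssim|\zeta|^\gamma$. Define $\zeta'(z)$ in the same way.

The entire function $\mathcal A(\zeta(z),\zeta'(z))$ is bounded by $4\pi\|h\|_\infty$ on $\mathbb R$, by (A.3). It is bounded by $C\exp(C|\zeta|^\gamma+C|\zeta'|^\gamma)$ on the strip, by (A.2). Apply the three lines theorem at $z=i$. ∎

We now construct CGO solutions together with their incident fields.

**Lemma A.3.** *There is $\tau_0\ge\max(1,k)$ with the following property. Let $n\in\mathcal N$ and $\zeta\in\Sigma$, with $\tau=|\operatorname{Im}\zeta|\ge\tau_0$. Then there is a complex measure $\nu$ on $\{\omega\in\Sigma:|\omega|\le2\tau\}$, of total variation at most $e^{C\tau}$, such that*
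$$S_n\Big(\int e_\omega\,d\nu(\omega)\Big)=e_\zeta(1+w),\qquad\|w\|_{L^2(D)}\le C/\tau .$$
*The constants depend only on $k$, $R$ and $M_0$.*

*Proof.* Choose orthonormal coordinates $x=(x',x_3)$ in which $|e_\zeta(x)|=e^{\tau x_3}$. For $\eta\in\mathbb R^2$ let $\lambda=\sqrt{|\eta|^2-k^2}$, understood as $-i\sqrt{k^2-|\eta|^2}$ when $|\eta|<k$. Weyl's formula ([Wey19]; see also [MW95, Section 3.2]) states that
$$\Xi(x)=\frac1{4\pi^2}\int_{\mathbb R^2}e^{i\eta\cdot x'}\,\frac{e^{-\lambda|x_3|}}{2\lambda}\,d\eta,\qquad x_3\neq0 .$$
Cut off the integral and replace $-|x_3|$ by $x_3$, to obtain
$$\Xi_\tau(x)=\frac1{4\pi^2}\int_{|\lambda|\le\tau}e^{i\eta\cdot x'}\,\frac{e^{\lambda x_3}}{2\lambda}\,d\eta .$$
This is a superposition of the waves $e_{\omega(\eta)}$ with $\omega(\eta)=(\eta,-i\lambda)\in\Sigma$, and $|\omega(\eta)|^2\le k^2+2\tau^2\le4\tau^2$.

The kernel $g=e^{-\tau x_3}(\Xi-\Xi_\tau)$ has the following Fourier transform in $x'$:
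$$\hat g(\eta,x_3)=\begin{cases}e^{-\tau x_3-\lambda|x_3|}/(2\lambda),&\lambda>\tau,\\[2pt]-e^{-\tau x_3}\sinh(\lambda x_3)/\lambda,&|\lambda|\le\tau,\ x_3>0,\\[2pt]0,&|\lambda|\le\tau,\ x_3<0.\end{cases}$$
In every case $|\hat g|\le1/(2\tau)$. In the middle case this follows from the power series of $\sinh$, which gives $|\sinh(\lambda x_3)/\lambda|\le\sinh(\tau x_3)/\tau$. For $f\in L^2(D)$ extended by zero, Plancherel's theorem in $x'$ yields
$$\|(g*f)(\cdot,x_3)\|_{L^2(\mathbb R^2)}\le\frac1{2\tau}\int_{-R}^R\|f(\cdot,y_3)\|_{L^2(\mathbb R^2)}\,dy_3 .$$
Hence convolution with $g$ has norm at most $R/\tau$ on $L^2(D)$. Since $e^{-\tau x_3}e_\zeta$ has modulus one, the same bound holds for the operator
$$\Gamma f=e_{-\zeta}\big[(\Xi-\Xi_\tau)*(e_\zeta f)\big].$$

If $\tau_0\ge 2Rk^2M_0$, a Neumann series therefore solves $w=\Gamma(q(1+w))$, with $\|w\|_{L^2(D)}\le C/\tau$. For $u=e_\zeta(1+w)$, this equation reads
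$$u-V(qu)=e_\zeta-\Xi_\tau*(qu)=e_\zeta-\int_{|\lambda|\le\tau}e_{\omega(\eta)}\Big(\int_De_{-\omega(\eta)}\,qu\,dy\Big)\frac{d\eta}{8\pi^2\lambda}.$$
The right side has the form $\int e_\omega\,d\nu$, with the required support because $|\zeta|^2=k^2+2\tau^2$. The inner integral is $O(e^{2R\tau})$, and $\int_{|\lambda|\le\tau}|\lambda|^{-1}d\eta=2\pi(k+\tau)$. This bounds the total variation of $\nu$. ∎

**Theorem A.4.** *Let $t>3/2$. There are $C>0$ and $\delta_0\in(0,1)$, depending only on $D,k,M_0,t$, with the following property. If $0<\delta\le\delta_0$, and $n_1,n_2\in\mathcal N$ satisfy $n_1-n_2\in H^t(\mathbb R^3)$ and $d(n_1,n_2)\le\delta$, then*
$$\|n_1-n_2\|_{L^2(D)}\le C\big(1+\|n_1-n_2\|_{H^t(\mathbb R^3)}\big)|\log\delta|^{-\frac t{t+3}}.$$

*Proof.* Put $f=q_1-q_2$ and $\gamma=\frac{2t+6}{2t+3}$. Let $\tau\ge\tau_0$ and $\xi\in\mathbb R^3$ with $|\xi|\le\tau$. Choose orthonormal vectors $\mathbf a,\mathbf b\perp\xi$ and set
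$$\zeta_{1,2}=-\frac\xi2\pm\Big(\sqrt{k^2+\tau^2-|\xi|^2/4}\;\mathbf a+i\tau\mathbf b\Big)\in\Sigma .$$
Let $\nu_j,w_j$ be given by Lemma A.3 for $(n_j,\zeta_j)$. Since $B$ is bounded and bilinear and $\zeta_1+\zeta_2=-\xi$,
$$\int_Dfe^{-i\xi\cdot x}(1+w_1)(1+w_2)\,dx=\iint\mathcal A(\omega,\omega')\,d\nu_1(\omega)\,d\nu_2(\omega').$$
As $|f|\le k^2M_0$, the left side is $\hat f(\xi)+O(1/\tau)$. Estimating the right side by Lemma A.2, we get
$$|\hat f(\xi)|\lesssim\tau^{-1}+\delta^\kappa e^{C\tau^\gamma},\qquad|\xi|\le\tau .$$

Choose $\tau$ by $C\tau^\gamma=\frac\kappa2|\log\delta|$. Then $\tau\ge\tau_0$ if $\delta_0$ is small, and the second term equals $\delta^{\kappa/2}\lesssim\tau^{-1}$. Split Plancherel's integral at the radius $\rho=\tau^{2/(2t+3)}\le\tau$. This gives
$$\|f\|_{L^2}\lesssim\rho^{3/2}\tau^{-1}+\rho^{-t}\|f\|_{H^t}=\big(1+\|f\|_{H^t}\big)\,\tau^{-\frac{2t}{2t+3}}.$$
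The last factor is a constant multiple of $|\log\delta|^{-t/(t+3)}$. ∎
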